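\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\LRU}{\textsc{Lru}}
\newcommand{\ARC}{\textsc{Arc}}
\newcommand{\CAR}{\textsc{Car}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\Replace}{\textsc{Replace}}
\newcommand{\CR}{\mathrm{CR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How Much Does Extra Memory Help\\ the Adaptive Replacement Cache?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Adaptive Replacement Cache} (\ARC) tunes a parameter in steps whose
size depends on the ratio of the lengths of its two history lists. The known
competitive analysis replaces this learning rate by $1$, and shows that doubling
the cache then makes the competitiveness ratio constant. We show that this fails
for \ARC\ as published, and we find what holds instead. Let \ARC\ have $N$ pages
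and the offline optimum $h\le N$. The ratio is $\Theta(h)$ for every $N$. When $h$
and $N-h$ both tend to infinity, it is asymptotic to
\[
N-\sqrt{2h(N-h)}\quad\text{if } N\le 3h/2,
\qquad\text{and to}\qquad h/2\quad\text{if } N\ge 3h/2 .
\]
So $50\%$ more memory halves the ratio, and further memory does nothing to first
order. We give sequences on which \ARC\ eventually misses every request while
\LRU\ with the same cache misses at most a $2/N$ fraction, and sequences on which
doubling the cache of \ARC\ from $n$ pages raises its long-run miss ratio from
$2/(n-1)$ to $1$. The ratio of the published \CAR\ algorithm is also $\Omega(h)$
for every $N$. In contrast, if the learning rate of \ARC\ is capped at $c$, it
misses at most $c+2$ times as often as \LRU, up to an additive $N$.
\end{abstract}

\section{Introduction}

The algorithm \ARC\ of Megiddo and Modha \cite{MM03}, and its relative \CAR\ due
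to Bansal and Modha \cite{BM04}, divide the cache between pages seen once and
pages seen repeatedly. They remember recently evicted pages, and they move the
dividing line whenever one of these is requested again. The size of the move is
the \textbf{learning rate}. In both papers it depends on the lengths of the two
history lists, and it ranges from $1$ to about the size of the cache.

The standard worst-case measure for such algorithms comes from Sleator and Tarjan
\cite{ST85}. An algorithm with $N$ pages is compared with the optimal offline
algorithm \OPT\ with $h\le N$ pages. Its \textbf{competitiveness ratio} is the
infimum of all $\gamma$ such that, on every request sequence, it misses at most
$\gamma$ times as often as \OPT, up to an additive constant depending on $N$ and
$h$. For \LRU\ the ratio is $N/(N-h+1)$. This is large when $N=h$, but it falls
below $2$ once $N\ge 2h$, and that drop is what makes the guarantee useful.

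Consuegra et al.\ \cite{CMN15} proved a guarantee of the same shape,
$12N/(N-h+1)$, for \ARC. As they point out, their analysis takes the learning rate
to be $1$. This looks like a harmless simplification, since a faster learner
should correct its mistakes sooner. We ask whether it is harmless: \emph{how much
does extra memory help \ARC\ with the learning rate that its inventors gave it?}

Write $\CR(N,h)$ for the competitiveness ratio of the published \ARC. The answer
is governed by
\begin{equation}\label{eq:rho}
\rho(N,h)=\begin{cases}
N-\sqrt{2h(N-h)} & \text{if } h\le N\le 3h/2,\\
h/2 & \text{if } N\ge 3h/2.
\end{cases}
\end{equation}
Our results are the following. In the first two, $N\ge h\ge 6$.
\begin{enumerate}
\item We prove in Theorems \ref{thm:lb} and \ref{thm:ub} that
\[
\max\Big\{\frac{h+1}{2},\ \rho(N,h)-2\sqrt h-1\Big\}\ \le\ \CR(N,h)\ \le\
\rho(N,h)+\frac{3N}{N-h+1}+O(h^{3/4}),
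\]
with an absolute implied constant. Hence $\CR(N,h)=\Theta(h)$ for every $N$, and
$\CR(N,h)=(1+o(1))\rho(N,h)$ when $h$ and $N-h$ tend to infinity. For bounded
$N-h$ we determine the order but not the leading constant.
\item The published \CAR\ has ratio at least $\min\{(h+1)/2,(N+2)/4\}$
(Theorem \ref{thm:car}).
\item The published \ARC\ can miss $N/2$ times as often as \LRU\ with the same
cache. For $N\ge2n$, it can miss $(n-1)/2$ times as often as \ARC\ with only $n$
pages, and this factor is asymptotically the worst possible
(Theorems \ref{thm:anomaly} and \ref{thm:ub}).
\item With learning rate capped at $c$, \ARC\ misses at most $c+2$ times as often
as \LRU, up to an additive $N$. For integers $2\le c\le N-2$ this is tight within
a factor of two (Theorem \ref{thm:cap}). The case $c=1$ improves both upper bounds
for \ARC\ in \cite{CMN15}.
\end{enumerate}
Table \ref{tab:res} compares these bounds with the earlier ones.

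\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Ratio for $N=h$ & Ratio for $N\ge 3h/2$ & Source\\
\hline\hline
\LRU & $N$ & $N/(N-h+1)$ & \cite{ST85}\\ \hline
\ARC, rate $1$ & $N+1$ to $4N$ & $\le 12N/(N-h+1)$ & \cite{CMN15}\\ \hline
\ARC, rate capped at $c$ & $\le (c+2)N$ & $\le (c+2)N/(N-h+1)$ &
Theorem \ref{thm:cap}\\ \hline
\ARC, as published & $N$ to $(4+o(1))N$ & $(1/2+o(1))\,h$ &
\cite{ST85}, Theorems \ref{thm:lb}, \ref{thm:ub}\\ \hline
\CAR, as published & $\ge N$ & $\ge 3h/8$ &
\cite{ST85}, Theorem \ref{thm:car}\\ \hline
\end{tabular}
\caption{Competitiveness ratios with $N$ pages against an optimum with $h$ pages.}
\label{tab:res}
\end{table}

Section \ref{sec:bg} describes the algorithms and related work. The lower bounds
are in Section \ref{sec:lb}, the upper bounds are in Section \ref{sec:ub}, and
Section \ref{sec:concl} lists open problems.

\section{Previous Work on Adaptive Cache Replacement}\label{sec:bg}

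\paragraph*{The \LRU\ Algorithm.}
\LRU\ keeps the $N$ most recently requested pages. Sleator and Tarjan \cite{ST85}
showed that it misses at most $N/(N-h+1)$ times as often as \OPT, up to an
additive constant, and that no deterministic online algorithm has a smaller ratio.

\paragraph*{The \ARC\ Algorithm.}
\ARC\ maintains two lists $L_1$ and $L_2$, each sorted by time of last request
with the most recent page on top. List $L_i$ consists of a top part $T_i$, which
is in the cache, and a bottom part $B_i$, which is only remembered. The sizes are
$\ell_i,t_i,b_i$. A parameter $p\in[0,N]$ is the target for $t_1$. Pseudocode is
in the Appendix.

There are three kinds of miss. An \emph{entry} is a request for a page outside
$L_1\cup L_2$; the page goes to the top of $L_1$. A \emph{$B_1$-miss} or
\emph{$B_2$-miss} is a request for a page of $B_1$ or $B_2$; as on a hit, the page
goes to the top of $L_2$. A $B_1$-miss raises $p$ by $\delta_1$, and a $B_2$-miss
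lowers it by $\delta_2$, within $[0,N]$. Unless we say otherwise, the rates are
the published ones:
\begin{equation}\label{eq:rates}
\delta_1=\max\{1,b_2/b_1\},\qquad \delta_2=\max\{1,b_1/b_2\}.
\end{equation}
The following invariants are immediate from the pseudocode.
\begin{enumerate}
\item $\ell_1\le N$, $t_1+t_2\le N$ and $\ell_1+\ell_2\le 2N$. Neither sum ever
decreases.
\item $B_1$ and $B_2$ are empty until $t_1+t_2=N$.
\item A page is \emph{dropped} from the lists only during an entry. It is the
bottom page of $L_1$ with $\ell_1=N$, or the bottom page of $L_2$ with
$\ell_2>N$ and $\ell_1+\ell_2=2N$.
\end{enumerate}
We need two more facts. The first goes back to Megiddo and Modha. The second
adapts the use of $p$ as a potential in \cite{CMN15}. Call a $B_2$-miss
\emph{active} if $T_1$ is nonempty after it, and let
\[
\Phi=\max\{p,\ t_1-1\}\in[0,N].
\]

\begin{lemma}\label{lem:basic}
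For any learning rates with $\delta_1\ge0$ and $\delta_2\ge1$:
\begin{enumerate}
\item[(a)] Every entry is a miss for \LRU\ with $N$ pages.
\item[(b)] Once $t_1+t_2=N$, an active $B_2$-miss lowers $\Phi$ by at least $1$, a
$B_1$-miss raises it by at most $\delta_1$, and no other request raises it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By invariant 3, when a page is dropped, at least $N$ other pages have been
requested since its last request, counting the entering page.

(b) Only a $B_1$-miss raises $p$. Only an entry on which \Replace\ acts on $T_2$
raises $t_1$, and then $t_1\le p$ beforehand, so $\Phi$ does not rise. Now take an
active $B_2$-miss. If \Replace\ acts on $T_1$, then $t_1\ge2$ and $\Phi\ge 1$
beforehand, and the new values of $p$ and $t_1-1$ are both at most $\Phi-1$. If it
acts on $T_2$, then the new $p$ exceeds $t_1\ge1$. So $p$ fell by the full
$\delta_2$, and $\Phi=p$ both before and after.
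\end{proof}

\paragraph*{The \CAR\ Algorithm.}
\CAR\ has the same four lists, but a hit only marks the page, and $T_1$ and $T_2$
are scanned as in \textsc{Clock}. It also uses the rates \eqref{eq:rates}, but it
adapts $p$ after calling \Replace\ and not before.

\paragraph*{Other Related Work.}
The closest work is \cite{CMN15}. Besides its bounds for rate $1$, it shows that
\ARC\ with $p$ frozen is not competitive, by requesting the top page of $B_2$ over
and over. Our lower bounds borrow this loop, together with that paper's way of
filling the lists. Our addition is that, with the published rate, one request can
undo everything that \ARC\ learns during the loop.

Comparing two online policies sequence by sequence is the relative competitiveness
of Reineke and Grund \cite{RG08}. Belady, Nelson and Shedler \cite{BNS69} found
that \textsc{Fifo} can miss more often with a larger cache, and Fornai and
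Iv\'anyi \cite{FI10} proved that the factor is unbounded. Zheng and Yang
\cite{ZY26} measured this anomaly on production traces, where \ARC\ was the most
affected of the four multi-queue policies they compared. We know of no earlier
proof that it is unbounded for \ARC. Capping the rate is not our idea: as we
recall, versions of the ZFS variant of \ARC\ limit the multiplier to $10$.

\section{Lower Bounds for \ARC\ and \CAR\ with Extra Memory}\label{sec:lb}

\subsection{Lower Bound for \ARC}

\begin{theorem}\label{thm:lb}
For $N\ge h\ge6$, we have
$\CR(N,h)\ge\max\{(h+1)/2,\ \rho(N,h)-2\sqrt h-1\}$.
\end{theorem}

Write $z^+=\max\{z,0\}$. It is convenient to rewrite \eqref{eq:rho} as
\begin{equation}\label{eq:alpha}
\rho(N,h)=\frac h2+\alpha(N,h)^2,\qquad
\alpha(N,h)=\Big(\sqrt{h/2}-\sqrt{(N-h)^+}\Big)^{+}.
\end{equation}
This also defines $\rho(N,h)=h$ for $N<h$. A page is \emph{fresh} if it has never
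been requested. Let $S(q)$ denote any configuration with
\[
p=N,\qquad t_1=q,\qquad t_2=N-q,\qquad b_1=0,\qquad b_2=N .
\]

\begin{lemma}\label{lem:moves}
Let $N\ge3$.
\begin{enumerate}
\item[(a)] $S(0)$ can be reached from the empty cache.
\item[(b)] \textbf{Insertion.} For $q<N$, a request for a fresh page takes $S(q)$
to $S(q+1)$. The list $L_2$ loses its bottom page and keeps its order.
\item[(c)] \textbf{Round.} In $S(q)$ with $1\le q<N$, let $k=N-q$, let
$y_1,\dots,y_{k+1}$ be the top pages of $L_2$ in order, and let $z$ be the bottom
page of $T_1$. The $k+1$ requests $y_{k+1},y_k,\dots,y_2,z$ are all misses. They
lead to $S(q-1)$, with $z,y_2,\dots,y_{k+1},y_1$ on top of $L_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Request $2N$ fresh pages, each twice in a row. Now $t_2=b_2=N$ and $p=0$.
While $p<N$, repeat the following three steps. First, request fresh pages until
$t_1=\max\{1,p\}$; on each of them \Replace\ acts on $T_2$. Second, request a page
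of $B_2$. This lowers $p$ by at most $1$ and moves one page into the empty list
$B_1$. Third, request that page, for which $\delta_1=N-1\ge2$. After these steps
$B_1$ is empty again, $t_1\le p$, and the integer $p$ has increased. When $p=N$,
request every page of $T_1$.

(b) The bottom page of $B_2$ is dropped, and \Replace\ acts on $T_2$ since
$t_1\le p$.

(c) While $B_1$ is empty we have $\delta_2=1$, so the $j$-th request sets $p=N-j$.
For $j<k$ this exceeds $q$. Hence \Replace\ moves $y_{k+1-j}$ to $B_2$, and this
is the next page requested. For $j=k$ we have $p=t_1$, so \Replace\ moves $z$ to
$B_1$. Now $b_1=1$ and $b_2=N-1$. The request for $z$ therefore has
$\delta_1=N-1\ge k$. It restores $p=N$, and \Replace\ moves $y_1$ to $B_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
For $1\le k<N$, define a sequence $\sigma_k$ as follows. Reach $S(N-k-1)$, and
then repeat a \emph{period} consisting of one insertion and one round. By Lemma
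\ref{lem:moves}(c), every period requests the same $k$ \emph{hot} pages
$y_{k+1},\dots,y_2$ in the same order, and makes two other requests. \ARC\ misses
all $k+2$ requests. If $k=h-1$, an offline algorithm can keep the hot pages and
serve the others from its remaining slot, with at most two misses per period. Thus
$\CR(N,h)\ge(h+1)/2$.

When $N$ is close to $h$, the offline algorithm does better by keeping a batch of
pages for their whole passage through $T_1$. Put $u=N-h+2$, and suppose that
$u\le h/2$. Let $m^*=\sqrt{2uh}-2u\in[0,h/4]$ and $m=\lfloor m^*\rfloor\le h-4$.
Start from $S(u)$, call the pages of $T_1$ \emph{cold}, and repeat the cycle in
Table \ref{tab:cycle}. The rounds of step 2 remove the old cold pages from $T_1$,
and those of step 3 remove the batch. So the cycle ends in $S(u)$ with $u$ cold
pages. Lemma \ref{lem:moves} applies throughout, as $t_1\le u+m+1<N$.

\begin{table}[htb]
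\centering
\begin{tabular}{|c|l|c|c|}
\hline
Step & Requests & \ARC\ misses & Offline misses\\ \hline\hline
1 & insert a batch of $m$ pages & $m$ & $m$\\ \hline
2 & $u$ times: insert a cold page, then a round & $u(h-1-m)$ & $\le2u$\\ \hline
3 & $m$ rounds & $\sum_{j=1}^m(h-1-j)$ & $0$\\ \hline
\end{tabular}
\caption{One cycle of the lower bound for \ARC.}
\label{tab:cycle}
\end{table}

After every insertion or round, the offline algorithm holds the top $t_2+1$ pages
of $L_2$ and the batch pages in $T_1$. At least $u$ pages of $T_1$ are cold, so
this takes at most $N+1-u=h-1$ slots, and one slot remains for cold insertions. An
insertion adds at most the inserted page to the set to be held. A round adds at
most its last page $z$, and its other requests are already in the set. This gives
the last column of the table.

Since $\rho(N+2,h)=h+u-\sqrt{2uh}$, the number of misses of \ARC\ in a cycle is
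\[
u(h-m)+mh-\frac{m^2}{2}-\frac{2u+m}{2}
=\Big(\rho(N+2,h)-\frac12\Big)(2u+m)-\frac{(m-m^*)^2}{2}.
\]
Hence $\CR(N,h)\ge\rho(N+2,h)-1$. This also holds when $u>h/2$, because then
$\rho(N+2,h)=h/2$. Finally, replacing $N$ by $N+2$ changes $\alpha$ by at most
$\sqrt2$, and $\alpha\le\sqrt{h/2}$. So it changes $\rho$ by at most $2\sqrt h$.
\end{proof}

\subsection{Lower Bound for \CAR}

\begin{theorem}\label{thm:car}
For $N\ge h\ge3$, the competitiveness ratio of the published \CAR\ is at least
$\min\{(h+1)/2,\ (N+2)/4\}$.
\end{theorem}

\begin{proof}
Let $k=\min\{h-1,\lfloor (N-1)/2\rfloor\}$ and $q=N-k$. Let $S'$ denote any
configuration with no marked page and with $t_1=p=q$, $t_2=k$, $b_1=1$,
$b_2=N-1$.

To reach $S'$, request $2N$ fresh pages, each twice in a row. Then $p=0$, $T_1$ is
one marked page, $T_2$ has $N-1$ unmarked pages, and $b_2=N$. Request a fresh page
$z$, a page of $B_2$, and $z$ again. Now no page is marked, $t_1=b_1=0$ and $p=N$.
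Next, $q$ fresh pages make $t_1=q$, then $k$ requests to $B_2$ make $p=q$, and one
more fresh page gives $S'$.

In $S'$, let $y_1,\dots,y_k$ be $T_2$ from top to bottom. Make the following
requests.
\begin{description}
\item[The page of $B_1$.] Since $t_1=p$, \Replace\ acts on $T_1$. Thus
$\delta_1=(N-1)/2\ge k$, and $p$ becomes $N$. Afterwards $b_1=1$ and $t_1=q-1$.
\item[A fresh page.] \Replace\ moves $y_k$ to $B_2$, the bottom page of $B_2$ is
dropped, and $t_1=q$.
\item[Pages $y_k,\dots,y_1$.] Each is a $B_2$-miss with $\delta_2=1$. Each call to
\Replace\ sees $p>q$ and evicts the next page to be requested, except that the
last call evicts the page that came from $B_1$.
\end{description}
We are back in $S'$ with the same list $T_2$. \CAR\ has missed $k+2$ times, while
an offline algorithm that keeps $y_1,\dots,y_k$ has missed at most twice. Repeating
these requests gives the lower bound $(k+2)/2$.
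\end{proof}

\subsection{\ARC\ Can Lose to \LRU\ and to a Smaller \ARC}

\begin{theorem}\label{thm:anomaly}
Let $N\ge3$ and $1\le k<N$. In all but finitely many periods of $\sigma_k$:
\begin{enumerate}
\item[(a)] \ARC\ with $N$ pages misses all $k+2$ requests;
\item[(b)] \LRU\ with $n\ge k+2$ pages misses at most two;
\item[(c)] \ARC\ with $n$ pages misses exactly two, if $k+3\le n\le N-k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was shown above. In the periodic part, at most $k+1$ other pages are
requested between consecutive requests for a hot page. This gives (b).

For (c), consider \ARC\ with $n$ pages. A page inserted in the periodic part is
requested exactly twice. In between, $N-k-1\ge n$ fresh pages are requested once
each. If the page were still in $L_1$ at its second request, all of these would be
above it, contradicting $\ell_1\le n$. So both of its requests are entries. By (b)
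and Lemma \ref{lem:basic}(a), the hot pages cause finitely many entries, and hence
finitely many $B_1$-misses. There are thus finitely many $B_1$-misses in all, and
by Lemma \ref{lem:basic}(b) finitely many active $B_2$-misses. At any other
$B_2$-miss we have $t_2\ge n-1\ge k+2$, and all pages of $T_2$ are more recent than
the requested one. After the first period, that page cannot be hot.
\end{proof}

Taking $k=N-2$, \ARC\ misses $N/2$ times as often as \LRU\ with the same cache.
Taking $k=n-3\ge1$ and $N\ge2n$, enlarging the cache of \ARC\ from $n$ to $N$ pages
raises its long-run miss ratio from $2/(n-1)$ to $1$. By Theorem \ref{thm:ub} with
$h=n$, such an enlargement never costs more than a factor $(1/2+o(1))n$, up to an
additive constant.

\section{Analyzing \ARC\ by Charging to the Evictions of \OPT}\label{sec:ub}

\subsection{The general approach}

Fix a finite request sequence, and let all caches start empty. Let $C$, $\Lambda$
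and $F$ be the numbers of misses of \ARC, of \LRU\ with $N$ pages, and of \OPT\
with $h$ pages. Let $A$ be the number of active $B_2$-misses. We first show that
only $A$ can be much larger than $\Lambda$.

A \emph{visit} is a maximal stay of a page in $L_1$. Each visit begins with an
entry, and each $B_1$-miss ends a visit. By Lemma \ref{lem:basic}(a), there are at
most $\Lambda$ visits and at most $\Lambda$ $B_1$-misses.

\begin{lemma}\label{lem:reduce}
For any learning rates with $\delta_1\ge0$ and $\delta_2\ge1$, we have
$C\le2\Lambda+A$.
\end{lemma}

\begin{proof}
Consider a miss of \ARC\ that is a hit for \LRU\ and is not an active $B_2$-miss.
It is not an entry. If it is a $B_1$-miss, charge it to the visit that it ends.
Otherwise it is a $B_2$-miss with $t_1\le1$. All of $T_2$ is more recent than the
requested page, which \LRU\ holds. Hence $t_1=1$, and \LRU\ does not hold the page
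$z$ of $T_1$. Charge the miss to the visit of $z$. Page $z$ now moves to $B_1$, and
its next request is a miss for \LRU. So no visit is charged twice.
\end{proof}

\subsection{Analyzing \ARC\ with a capped learning rate}

\begin{theorem}\label{thm:cap}
If always $0\le\delta_1\le c$ and $\delta_2\ge1$, then $C\le(c+2)\Lambda+N$. Hence
the competitiveness ratio is at most $(c+2)N/(N-h+1)$. For the rates
\eqref{eq:rates} capped at an integer $c$ with $2\le c\le N-2$, the factor in front
of $\Lambda$ cannot be less than $(c+2)/2$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:basic}(b) gives $A\le N+c\Lambda$, and Lemma \ref{lem:reduce} gives
the upper bound. The proof of Lemma \ref{lem:moves} needs only an integer
$\delta_1\ge2$ in part (a) and $\delta_1\ge k$ in part (c). So the construction of
$\sigma_k$ works for the capped algorithm when $k=c$. It then misses $c+2$ times
per period, and \LRU\ at most twice.
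\end{proof}

\subsection{Analyzing \ARC\ with the published learning rate}

\begin{theorem}\label{thm:ub}
For all $N\ge h\ge1$, we have
$\CR(N,h)\le\rho(N,h)+\dfrac{3N}{N-h+1}+O(h^{3/4})$, with an absolute implied
constant.
\end{theorem}

We may assume that \OPT\ loads a page only when it is requested and evicts at most
one page per miss. On each request \OPT\ acts first, and quantities ``at'' a
request are measured after \OPT\ acts and before \ARC\ does. A page of
$L_1\cup L_2$ is \emph{held} if it is in the cache of \OPT, and \emph{stale}
otherwise. A stale page has been evicted by \OPT\ exactly once since its last
request; we call this \emph{its eviction}. Let $F_i$ be the number of times \OPT\
evicts a page that is in $L_i$, so that $F_1+F_2\le F$. Put
\[
K=\lceil\sqrt h\,\rceil,\qquad h'=h+2K,\qquad d=N-h'.
\]
Note that $d$ may be negative. We write $O_N(1)$ for terms that do not depend on
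the request sequence.

Steps 1 and 2 reduce $A$ to the sum of $t_2$ over certain $B_1$-misses, which
resemble the last requests of rounds. Steps 3 and 4 charge one part of this sum to
$F_2$ and the other part to $F_1$, at the same rate.

\subsubsection*{Step 1: Large increases of $p$ are rare}

No page leaves $L_2$ until $\ell_1+\ell_2=2N$. So at most $2N$ $B_1$-misses occur
before that time. Call them \emph{early}.

\begin{lemma}\label{lem:rare}
At most $4F$ $B_1$-misses have $\delta_1>1$ and are not early.
\end{lemma}

\begin{proof}
At such a miss, $b_1+b_2=N$ and $b_1<b_2$. So $T_1\cup L_2$ has more than $3N/2$
pages, and more than $N/2$ of them are stale. Charge one unit to the eviction of
each of these stale pages. A page of $L_2$ never moves up until it is requested,
and each $B_1$-miss pushes it down one place. A page of $T_1$ never gains a page
below it in $L_1$, and each $B_1$-miss removes one. Thus each eviction is charged
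at most $2N$ units.
\end{proof}

Call a $B_1$-miss \emph{fast} if it is not early and $\delta_1>K$. There are at
most $4F$ fast misses, and at each of them
\begin{equation}\label{eq:b1}
b_1\le N/K .
\end{equation}
The other $B_1$-misses raise $\Phi$ by a total of at most $\Lambda+4KF+2N^2$. Call
a fast miss \emph{tight} if $T_2$ has at most $2K$ stale pages at it.

\subsubsection*{Step 2: Reduction to tight misses}

\begin{lemma}\label{lem:runs}
$\displaystyle A\le\sum_{\mathrm{tight}}t_2+\Lambda+O(\sqrt h)F+O_N(1)$.
\end{lemma}

\begin{proof}
Call a $B_2$-miss \emph{deep} if $T_2$ has more than $K$ stale pages at it.
Consider a deep miss on a page $y$ that is a hit for \OPT, and charge one unit to
the eviction of each stale page $z\in T_2$. The previous request for $y$ came
before the last request for $z$, so $y$ was held when $z$ was evicted. From now on
$y$ is more recent than that request for $z$, so $y$ does not charge the same
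eviction again. Each eviction is thus charged at most $h$ units, and there are at
most $F+hF/K$ deep misses.

Cut the sequence into \emph{runs} immediately after each fast miss. For a given
run, let $s$ be the total increase of $\Phi$ caused by its $B_1$-misses that are
not fast. By Lemma \ref{lem:basic}(b), at any $B_1$-miss or $B_2$-miss of the run,
the number of earlier active misses in the run is at most
\[
N-\Phi+s\ \le\ N-(t_1-1)+s\ =\ t_2+1+s .
\]
If the run ends in a tight miss, we apply this bound at that miss.

Take any other run that contains an active miss that is not deep, and apply the
bound at the last such miss. There $t_2\le h+K$, so the run has at most $h+K+2+s$
active misses that are not deep. Unless this is the final run, the number of stale
pages in $T_2$ subsequently rises from at most $K$ to more than $2K$. A page is
held when it joins $T_2$, so \OPT\ misses more than $K$ times in the run. There are
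therefore at most $F/K+1$ such runs.

Sum over all runs and add the deep misses. Since there are at most $4F$ tight
misses and $\sum s\le\Lambda+4KF+2N^2$, the lemma follows.
\end{proof}

At a tight miss, let $v$ and $w$ be the numbers of held pages in $L_1$ and in
$B_2$. At least $t_2-2K$ pages of $T_2$ are held, so
\begin{equation}\label{eq:space}
t_2+v+w\le h',\qquad\text{or equivalently}\qquad t_1\ge d+v+w .
\end{equation}
Define the integers $R=\lceil\rho(N,h')\rceil$ and $a=h'-R\ge0$. At a tight miss,
put
\[
x=\ell_2-N=t_2-b_1=b_2-t_1,\qquad r=\big(\min\{R-w,\ x+d\}\big)^+ .
\]
By \eqref{eq:space}, $t_2-(a-v)\le R-w$. By \eqref{eq:b1},
$t_2\le x+N/K\le x+(N-h)+h/K=x+d+2K+h/K$. Together these give
\begin{equation}\label{eq:split}
t_2\ \le\ r+(a-v)^+ +2K+h/K .
\end{equation}

\subsubsection*{Step 3: Evictions from $L_2$}

One would like to charge $r\le R$ to the next eviction of the requested page.
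However, \OPT\ may hold that page while it sinks through $L_2$ and comes back
through $L_1$. The next lemma shows that \OPT\ gains nothing by doing so.

\begin{lemma}\label{lem:L2}
$\displaystyle\sum_{\mathrm{tight}}r\le R\,F_2$.
\end{lemma}

\begin{proof}
We write a string of bits as the requests are served. When \OPT\ misses on a page
of $L_2$, write $0$. When a page is dropped from $L_2$, write $0$ if it is stale
and $1$ if it is held. At the end, write a $0$ for each stale page left in $L_2$.
Number the bits $1,2,\dots$, and put $1$s at all other integer positions. Each $0$
corresponds to a different eviction from $L_2$, so there are at most $F_2$ zeros.

Consider a tight miss, and let $k$ be the number of bits written before it. We
claim that positions $k+1,\dots,k+b_2$ contain at most $w$ ones. Each of the
$b_2-w$ stale pages now in $B_2$ will produce a $0$. Until all of them have done
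so, one of them remains in $L_2$ unrequested. So any page dropped from $L_2$ in
that time is now in $B_2$ and is not requested in between. If it is held when
dropped, it is also held now. Hence at most $w$ ones are written before all these
$b_2-w$ zeros are, and the claim follows.

Let $Z_i$ be the number of zeros in the window $i+1,\dots,i+R$, and label the tight
miss by $e=k+x+d$. We show that
\begin{equation}\label{eq:window}
Z_{e-j}\ge j\qquad\text{for }1\le j\le r .
\end{equation}
Since $j\le x+d$, the window begins after position $k$. If it ends by position
$k+b_2$, it has at least $R-w\ge j$ zeros. Otherwise, the number of its positions
up to $k+b_2$ is
\[
k+b_2-(e-j)=t_1-d+j\ge w+j
\]
by \eqref{eq:space}, and again at least $j$ of them are zeros.

The quantity $k+\ell_2$ never decreases, because every drop from $L_2$ writes a
bit, and it increases with every $B_1$-miss. So tight misses have distinct labels,
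and the pairs $(e-j,j)$ in \eqref{eq:window} are all distinct. Therefore
$\sum r\le\sum_iZ_i\le RF_2$, as each zero lies in $R$ windows.
\end{proof}

\subsubsection*{Step 4: Evictions from $L_1$}

\begin{lemma}\label{lem:L1}
$\displaystyle\sum_{\mathrm{tight}}(a-v)^+\le R\,F_1+5h'F/K$.
\end{lemma}

\begin{proof}
If $d\le0$ then $a=0$ and there is nothing to prove, so let $d\ge1$. Call a visit
\emph{lost} if \OPT\ evicts the page during it, and \emph{kept} otherwise. Let
$U\le F_1$ be the number of lost visits. The \emph{index} of a visit is the number
of lost visits that begin no later than it does. Call a visit \emph{counted} if it
ends in a tight miss with $v<a$, and let $H$ be the number of counted kept visits.

Let $z$ be a counted visit with index $i$, and let $v(z)$ be the value of $v$ at
its final miss. By \eqref{eq:space}, $T_1$ then has at least $d$ stale pages. These
are on lost visits that began after $z$ did. So the lost visit with index $i+d$
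exists and has begun; in particular $i\le U-d$. Let $V(z)$ be the set of counted
kept visits that begin no earlier than $z$ and have index less than $i+d$. All of
them have begun, and those still in progress contribute to $v(z)$. Thus
\[
v(z)\ge|V(z)|-I(z),
\]
where $I(z)$ is the number of visits in $V(z)$ that end before $z$ does.

We first bound $\sum I(z)$. If $y\in V(z)$ ends before $z$, then at the final miss
of $y$ the page of $z$ lies below it in $B_1$. By \eqref{eq:b1},
$\sum I(z)\le HN/K$. Now $H\le4F$ by Lemma \ref{lem:rare}. Also $Hd\le hU$, because
at least $d$ lost visits begin during each counted kept visit, and at most $h$ kept
visits are in progress at once. Hence $HN=H(h'+d)\le5h'F$, and
$\sum I(z)\le5h'F/K$.

It remains to bound $\sum(a-|V(z)|)$ over counted visits. For each of the $U$
integers $i$ with $1-d\le i\le U-d$, let $n_i$ be the number of counted kept visits
with index in $[i,i+d-1]$. Then $\sum n_i=dH$. A counted lost visit with index $i$
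has $|V(z)|=n_i$. The sum of $|V(z)|$ over counted kept visits is the number of
unordered pairs of such visits, repetition allowed, whose indices differ by less
than $d$. The $i$-th interval contains at least $n_i^2/2$ of these pairs, and each
pair lies in at most $d$ intervals. Consequently
\[
\sum_{z\ \mathrm{counted}}\big(a-|V(z)|\big)\ \le\ \frac1d\sum_i f(n_i),
\qquad\text{where}\quad f(n)=an-\frac{n^2}{2}+d\,(a-n)^+ .
\]
The function $f$ decreases for $n\ge a$, and equals $da+(a-d)n-n^2/2$ for $n\le a$.
So for all $n\ge0$,
\[
f(n)\le da+\tfrac12\big((a-d)^+\big)^2 .
\]
Recall that $a\le h'-\rho(N,h')$. If $d\ge h'/2$, then $a\le h'/2\le d$, and
$f(n)\le dh'/2=d\,\rho(N,h')$. Otherwise let $\theta=\sqrt{2dh'}>2d$. Then
$a\le\theta-d$, and
\[
f(n)\le d(\theta-d)+\tfrac12(\theta-2d)^2=d\,(h'+d-\theta)=d\,\rho(N,h').
\]
In both cases $\frac1d\sum_i f(n_i)\le RU\le RF_1$.
\end{proof}

\paragraph*{Completing the proof of Theorem \ref{thm:ub}.}
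Sum \eqref{eq:split} over the at most $4F$ tight misses. Lemmas \ref{lem:L2} and
\ref{lem:L1} give $\sum_{\mathrm{tight}}t_2\le(R+O(\sqrt h))F$. Lemmas
\ref{lem:reduce} and \ref{lem:runs} then give
\[
C\le3\Lambda+\big(R+O(\sqrt h)\big)F+O_N(1).
\]
By \cite{ST85}, $\Lambda\le\frac{N}{N-h+1}F+O_N(1)$. In \eqref{eq:alpha}, replacing
$h$ by $h'$ changes $\alpha$ by $O(\sqrt K)$, and both values of $\alpha$ are
$O(\sqrt h)$. Hence $R\le\rho(N,h)+O(h^{3/4})$, and the theorem follows. \qed

\section{Conclusions and Future Work}\label{sec:concl}

With equal cache sizes, the competitiveness ratio of \ARC\ has order $N$ both for
rate $1$ and for the published rate. Extra memory separates the two. With a bounded
rate \ARC\ stays within a constant factor of \LRU\ on every sequence, while with
the published rate no amount of memory brings its ratio below $h/2$. These are
worst-case statements. They do not conflict with the good performance of \ARC\ on
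real traces, and we have not tested whether the mechanism of Lemma \ref{lem:moves}
contributes to the anomalies measured in \cite{ZY26}.

Two questions remain. The first is the leading constant of $\CR(N,h)$ for bounded
$N-h$; at $N=h$ we know only that it lies between $1$ and $4$. The second is the
analogue of $\rho$ for the published \CAR, for which we have proved only a lower
bound.

\section{Appendix}

We state the algorithms of \cite{MM03} and \cite{BM04}. Both start with empty lists
and $p=0$. The rates \eqref{eq:rates} are evaluated at the moment $p$ is updated,
with the requested page still in its history list. To \emph{act on} $T_i$ is to
move the bottom page of $T_i$ to the top of $B_i$.

\paragraph*{\ARC, on a request for $y$.}
\begin{enumerate}
\item If $y\in T_1\cup T_2$, move $y$ to the top of $T_2$.
\item If $y\in B_1$, set $p=\min\{p+\delta_1,N\}$, call \Replace, and move $y$ to
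the top of $T_2$.
\item If $y\in B_2$, set $p=\max\{p-\delta_2,0\}$, call \Replace, and move $y$ to
the top of $T_2$.
\item Otherwise, do the first of the following that applies, if any, and then put
$y$ on top of $T_1$.
\begin{enumerate}
\item If $t_1=N$, drop the bottom page of $T_1$.
\item If $\ell_1=N$, drop the bottom page of $B_1$ and call \Replace.
\item If $\ell_1+\ell_2=2N$, drop the bottom page of $B_2$ and call \Replace.
\item If $\ell_1+\ell_2\ge N$, call \Replace.
\end{enumerate}
\end{enumerate}
\Replace\ acts on $T_1$ if $t_1>p$, or if $y\in B_2$ and $t_1=p\ge1$. Otherwise it
acts on $T_2$.

\paragraph*{\CAR, on a request for $y$.}
Here the top and bottom of $T_i$ are the tail and head of its clock. If
$y\in T_1\cup T_2$, mark $y$. Otherwise do the following.
\begin{enumerate}
\item If $t_1+t_2=N$, call \Replace. If moreover $y\notin B_1\cup B_2$, then drop
the bottom page of $B_1$ if $\ell_1=N$, and otherwise drop the bottom page of $B_2$
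if $\ell_1+\ell_2=2N$.
\item If $y\notin B_1\cup B_2$, put $y$ on top of $T_1$, unmarked. If $y\in B_1$,
set $p=\min\{p+\delta_1,N\}$. If $y\in B_2$, set $p=\max\{p-\delta_2,0\}$. In the
last two cases, move $y$ to the top of $T_2$, unmarked.
\end{enumerate}
\Replace\ takes $i=1$ if $t_1\ge\max\{1,p\}$, and $i=2$ otherwise. If the bottom
page of $T_i$ is unmarked, it acts on $T_i$ and stops. If not, it unmarks that
page, moves it to the top of $T_2$, and starts again.

\end{document}
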